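\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_d(K)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\nmi}[1]{\|#1\|_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fair}{\textsc{Fair}}

\title{A Computational Dichotomy for Relative Fairness\\ in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines which fairness guarantees can be achieved efficiently when client losses are smooth and strongly convex. A guarantee is a pair $(S,T)$ of compact sets of loss vectors: whenever some model has losses in $S$, the learner must return a model with losses arbitrarily close to $T$. We prove a dichotomy for all such pairs. Under an explicit geometric condition, a single algorithm succeeds with a number of queries independent of the dimension. It solves a convex relaxation and then \textit{levels down}, moving in a direction that hurts every client. If the condition fails, the task needs exponentially many queries, needs exponential communication even with unlimited local computation, and is NP-hard for rational data. The dichotomy yields the exact computable trade-off between absolute and relative fairness. For condition number $\kappa$, the ratio of large to small losses has optimal approximation factor $\kappa^2$ when absolute fairness is preserved. No sacrifice in accuracy lets an efficient method guarantee a ratio below $\kappa$, even when a perfectly equal model exists.
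\end{abstract}

\maketitle

\section{Introduction}

In federated learning, many clients train one model while their data stay local \citep{mcmahan}. Because the data differ, the shared model serves some clients better than others. \textit{Absolute fairness} asks that the largest losses be small. For convex losses this is a convex problem, which distributionally robust optimization (DRO) solves \citep{mohri,yu}.

\textit{Relative fairness} asks that the losses be close to each other. \citet{nakakita} measure it by the ratio of large to small losses. They replace the ratio by a difference with a coefficient $\varphi$, which leads to DRO with negative weights, and they prove that the ratio at the exact solution is non-increasing in $\varphi$. Their convergence theorem requires a small coefficient. For the 20:20 ratio it requires $\varphi<1/(\kappa+1)$, where $\kappa$ is the condition number.

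These results leave the basic question open. \textit{Suppose that an accurate and relatively fair model exists. How fair a model can any efficient method find, and at what price in accuracy?} The same question arises for the Gini coefficient and for every other criterion that is not monotone in the losses.

We answer it for all criteria at once. Two operations are available to an efficient learner. The first is to solve a convex relaxation, which uses as much negative weight as the curvature of the losses permits. The second is to move orthogonally to the gradients of all clients. This raises every loss, at rates that the learner does not control. We prove that these two operations exhaust what can be done efficiently: a guarantee that they do not deliver is intractable.

Our contributions fall under four headings.

\textbf{Dichotomy.}
Theorem \ref{thm:main} classifies every guarantee by a condition in the space of loss vectors. The criterion need not be convex, monotone or symmetric. The same condition governs queries, communication and running time.

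\textbf{Exact Trade-off.}
If some model has absolute unfairness at most $1$ and relative unfairness at most $\rho$, then the best relative unfairness that can be guaranteed efficiently, at absolute unfairness $u\ge1$, is exactly
\[
\frac{\kappa u}{u-1+1/(\kappa\rho)}.
\]
We also find the optimal approximation factor for the objective that \citet{nakakita} use to select $\varphi$. For every scale-invariant inequality index, we show that no efficient method has a better guarantee than an untrained model of large norm.

\textbf{Algorithm.}
One method, \textsc{Relax-and-Level}, achieves every tractable guarantee to accuracy $\eps$ in $\mathcal O(\eps^{-1/2})$ rounds.

\textbf{Hardness.}
One construction turns any failure of the condition into hard instances in all three models of computation. Under the Small-Set Expansion Hypothesis, the trade-off above is optimal even for linear predictors with explicit data.

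\subsection{Related Works}

The closest work is \citet{nakakita}, from which we take the index, the discrepancy, the negative utility and the curvature assumption. Other federated objectives that promote parity appear in \citet{li} and \citet{erraji}. Negative weights are also used for invariant prediction \citep{krueger}, where \citet{wang} obtain global convergence for squared losses under causal identification conditions. \citet{khalili} equalize the losses of two groups optimally by convex programs, assuming that each group is the better-off one at its own minimizer. These are positive results for particular criteria under additional structure. That equality can require levelling down is well known \citep{diana,mittelstadt}, and \citet{martinez} suggest a minimax model as an intermediate step toward equal risks. To our knowledge, it has not been shown that relaxation followed by levelling down is computationally optimal, and the approximability of the loss ratio has not been determined.

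Several of our tools are known. Convexity with respect to a cone is treated by \citet{burke}. Our relaxation is solved by a standard accelerated prox-linear method \citep{nesterov,tseng,drusvyatskiy}, and we claim no novelty for its rate. Hiding a direction in a spherical cap is classical \citep{nemirovski,radii}. So is the use of two-prover games for quadratic and norm maximization over polytopes \citep{bellare,brieden}. The link between small-set expansion and sparse vectors follows \citet{barak}. The formulation by pairs is borrowed from promise constraint satisfaction \citep{brakensiek}, and the optimality of one relaxation for a whole class is in the spirit of \citet{raghavendra} and \citet{vondrak}. The new ingredients are the condition in Definition \ref{def:force} and the construction in Lemma \ref{lem:gadget}, which matches it exactly.

\subsection{Notation}

We write $\R^n_+=[0,\infty)^n$ and $\mathbf 1=(1,\ldots,1)$. Vector inequalities are coordinatewise. In the loss space $\R^n$, $\dist$ is the distance in $\nmi{\cdot}$. In the parameter space $\R^d$, $\mathbb B$ is the closed Euclidean unit ball, $d_P(\theta)$ is the Euclidean distance to a set $P$, and $h_P(\theta)=\max_{p\in P}\langle p,\theta\rangle$. The Jacobian of $f:\R^d\to\R^n$ is $\nabla f\in\R^{n\times d}$.

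\section{Preliminary}

\subsection{Loss Functions}

Fix $0<m<M$ and put $\kappa=M/m$. Let $K\subset[m,M]^n$ be nonempty, compact and convex. It generates the closed convex cone $C=\{tq: t\ge0,\ q\in K\}$.

\begin{definition}[Losses with curvature in $K$]
$\F$ is the set of continuously differentiable maps $f=(f_1,\ldots,f_n):\R^d\to\R^n_+$ such that
\begin{equation}\label{eq:class}
f(\theta')-f(\theta)-\nabla f(\theta)(\theta'-\theta)\in\tfrac12\nm{\theta'-\theta}^2\,K\qquad\text{for all }\theta,\theta'.
\end{equation}
\end{definition}

For $K=[m,M]^n$ this says that every loss is $m$-strongly convex and $M$-smooth, as in \citet{nakakita}. Smaller sets $K$ express client-specific constants or similarity between the clients' Hessians.

\subsection{Fairness Guarantees and Their Cost}

\begin{definition}[Fairness guarantee]
Let $U>0$ and let $S,T\subset[0,U]^n$ be nonempty and compact. An instance of $\Fair(S,T,\eps)$ is a map $f\in\F$ with $\nmi{f(0)}\le U$ and $f(\theta^\circ)\in S$ for some unknown $\theta^\circ$. A solution is a point $\theta$ with $\dist(f(\theta),T)\le\eps$.
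\end{definition}

Minimizing an objective corresponds to taking $S=T$ to be a sublevel set. Approximation factors and trade-offs correspond to $S\ne T$. We fix $n,K,U,S,T,\eps$ and let $d$ grow. Randomized methods must succeed with probability at least $2/3$. We measure cost in three ways.

\textit{Queries.} A first-order query at $\theta$ returns $f(\theta)$ and $\nabla f(\theta)$. Our lower bounds allow a query to return anything determined by $f$ on arbitrarily small neighborhoods of $\theta$. A local gradient step counts as a query.

\textit{Communication.} The data of $n$ subpopulations are spread over $k$ silos. Silo $j$ knows $f^{(j)}\in\F$ with $\nmi{f^{(j)}(0)}\le U$, and $f=k^{-1}\sum_jf^{(j)}$. The silos have unlimited computing power and private randomness. They write bits on a common board, which determines the output. The case in which each party holds a single loss $f_i$ is treated in Proposition \ref{prop:restricted}.

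\textit{Time.} The instance comes with a polynomial-time program that evaluates $f$ at rational points to any requested precision. The learner may inspect the program.

\section{Main Result: Dichotomy for Fairness Guarantees}

The following notion describes how the losses can evolve along a direction orthogonal to all gradients.

\begin{definition}[Levelling paths and forcing]\label{def:force}
A \textit{levelling path} is a continuously differentiable curve $g:[0,\infty)\to\R^n_+$ such that $g'(0)=0$, $g'$ is Lipschitz, and $g''(t)\in K$ for almost every $t$. We say that $S$ \textit{forces} $T$ if every levelling path with $g(0)\in(S-C)\cap\R^n_+$ meets $T$.
\end{definition}

Forcing involves neither the dimension nor a model of computation.

\begin{theorem}[Dichotomy]\label{thm:main}
Fix $K$, $S$ and $T$ as above.
\begin{enumerate}
\item[(i)] Suppose that $S$ forces $T$. For every $\eps>0$ and all sufficiently large $d$, $\Fair(S,T,\eps)$ can be solved deterministically with a number of first-order queries independent of $d$. It can also be solved in polynomial time, and with $k\cdot\mathrm{poly}(d)$ bits for any number $k$ of silos.
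\item[(ii)] Suppose that $S$ does not force $T$. There are $\eps>0$ and $k$ such that every randomized algorithm for $\Fair(S,T,\eps)$ makes $\exp(\Omega(d))$ queries, and every randomized protocol for $k$ silos uses $\exp(\Omega(d))$ bits. If $K$ is a rational polytope and the rational points of $S$ are dense in $S$, the problem is also NP-hard.
\end{enumerate}
\end{theorem}

Section \ref{sec:alg} gives the algorithm for (i), and Section \ref{sec:hard} gives the construction for (ii). All proofs are in the appendices. We call a task \textit{easy} if it has algorithms as in (i), and \textit{hard} if it obeys all three lower bounds in (ii).

\section{Theory on Relative Unfairness}\label{sec:index}

In this section $K=[m,M]^n$ with rational $m,M$, and $U$ is a sufficiently large constant. Let $\alpha,\beta\in(0,1)$ satisfy $\lceil\alpha n\rceil+\lceil\beta n\rceil\le n$. Let $A$ and $B$ be the sets of probability vectors with entries at most $1/(\alpha n)$ and $1/(\beta n)$, respectively. For $y\in\R^n_+$ define
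\[
F_A(y)=\max_{a\in A}\langle a,y\rangle,\qquad F_B(y)=\min_{b\in B}\langle b,y\rangle,\qquad \mathfrak R=\frac{F_A}{F_B},\qquad H_\varphi=F_A-\varphi F_B.
\]
Here $F_A$ is the absolute unfairness, and $F_B\le F_A$. The functions $\mathfrak R$ and $H_\varphi$ are the relative unfairness index and the discrepancy of \citet{nakakita}. The index includes the 20:20 ratio, the Palma ratio up to normalization, and the ratio of the largest to the smallest loss. We apply these functions to a model $\theta$ through $y=f(\theta)$.

\subsection{Trade-off between Absolute and Relative Fairness}

\begin{theorem}\label{thm:frontier}
Let $\rho,u\ge1$. Suppose that some model has $F_A\le1$ and $F_A\le\rho F_B$, and put
\[
\rho^\star=\frac{\kappa u}{u-1+1/(\kappa\rho)}.
\]
For every $\eps>0$, it is easy to find a model with $F_A\le u+\eps$ and $\mathfrak R\le\rho^\star+\eps$. For every $\rho'\in[1,\rho^\star)$, it is hard to find one with $F_A\le u$ and $\mathfrak R\le\rho'$.
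\end{theorem}

At $u=1$ we have $\rho^\star=\kappa^2\rho$. As $u\to\infty$, $\rho^\star$ decreases to $\kappa$.

\subsection{Selection of the Coefficient}

The proof of Theorem \ref{thm:frontier} uses only two properties of the starting point of the path: a bound on $H_{1/\kappa}$, and $F_A\le u$. An optimal method is therefore to minimize the discrepancy with $\varphi=1/\kappa$ subject to $F_A\le u$, which is a convex problem, and then to level down.

\citet{nakakita} select $\varphi$ by a local approximation of the negative utility $\mathfrak N=F_A/\sqrt{F_B}$, the geometric mean of absolute and relative unfairness. We determine its global approximability. The normalization below only fixes the scale of the losses.

\begin{theorem}\label{thm:utility}
Suppose that some model has $F_A\le\sqrt{F_B}$. Put $\gamma^\star=\kappa$ if $\kappa\le2$, and $\gamma^\star=2\sqrt{\kappa-1}$ if $\kappa\ge2$. Finding a model with $\mathfrak N\le\gamma$ is easy for $\gamma>\gamma^\star$ and hard for $1\le\gamma<\gamma^\star$.
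\end{theorem}

\subsection{Other Fairness Measures}

\begin{theorem}\label{thm:resist}
Let $\mathfrak I$ be continuous on $(0,\infty)^n$ with $\mathfrak I(ty)=\mathfrak I(y)$ for $t>0$, and put $\mathfrak I^\star=\max_K\mathfrak I$. For every $f\in\F$ and every unit vector $v$, we have $\limsup_{t\to\infty}\mathfrak I(f(tv))\le\mathfrak I^\star$. For every $\gamma<\mathfrak I^\star$, it is hard to find a model with $\mathfrak I\le\gamma$. This holds even if some model gives all clients the same loss, of size at most $(1+1/\kappa)\min_\theta\max_if_i(\theta)$.
\end{theorem}

For $\mathfrak R$ we have $\mathfrak I^\star=\kappa$. For the Gini coefficient, setting a fraction $1/(1+\sqrt\kappa)$ of the coordinates to $M$ and the rest to $m$ gives $\mathfrak I^\star\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)-o(1)$ as $n\to\infty$.

The dichotomy also identifies the objectives that can be minimized to arbitrary accuracy.

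\begin{corollary}\label{cor:pareto}
Let $W:\R^n_+\to\R$ be continuous with bounded sublevel sets, and suppose that $W(y+t\mathbf 1)\ge W(y)$ for $t\ge0$. Every nonempty sublevel set of $W$ forces itself if and only if $W(y+q)\ge W(y)$ for all $y\in\R^n_+$ and $q\in C$. For continuously differentiable $W$, this means that everywhere
\[
\kappa\sum_i\max\{-\partial_iW,0\}\le\sum_i\max\{\partial_iW,0\}.
\]
\end{corollary}

Such an objective is thus tractable for all condition numbers exactly when it is non-decreasing in every loss.

\begin{remark}[Similar clients]
Let $K'=\{q\in[m,M]^n:\max_iq_i-\min_iq_i\le\delta\}$ with rational $\delta\in(0,M-m]$. This set contains the box $[m,m+\delta]^n$ and generates the same cone. Our upper bounds use only the cone, and our lower bounds use only the box. The results of this section therefore hold for $K'$ with $\kappa$ replaced by $1+\delta/m$.
\end{remark}

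\subsection{Restricted Settings}

The Small-Set Expansion Hypothesis of \citet{sse} is the following statement. For every $\sigma>0$ there is $\delta>0$ such that, given the normalized adjacency matrix $G$ of a regular graph on $d$ vertices, it is NP-hard to distinguish two cases, where $p=\delta d$:
\begin{itemize}
\item[(yes)] some set $X$ of $p$ vertices has $\mathbf 1_X^\top G\mathbf 1_X\ge(1-\sigma)p$;
\item[(no)] every set $X$ of $p$ vertices has $\mathbf 1_X^\top G\mathbf 1_X\le\sigma p$.
\end{itemize}
Only part (ii) of the next result depends on it.

\begin{proposition}\label{prop:restricted}
Consider any task declared hard in Theorem \ref{thm:frontier} or \ref{thm:utility}.
\begin{enumerate}
\item[(i)] Fix $\alpha+\beta<1$. For every sufficiently large $n$, the task needs $\exp(\Omega(d))$ bits when the parties are the $n$ clients and client $i$ knows $f_i$.
\item[(ii)] Under the Small-Set Expansion Hypothesis, the task is NP-hard for explicit losses
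\[
f_i(\theta)=c_i+\tfrac12\theta^\top Q_i\theta+\sum_{j=1}^d\ell_i(\langle x_j,\theta\rangle),
\]
where $Q_i\succeq mI$ and $\ell_i$ is nonnegative, convex and piecewise quadratic.
\end{enumerate}
\end{proposition}

\section{Algorithm}\label{sec:alg}

\subsection{Algorithm Design}

\textit{Relaxation.} Let $\Lambda=\{\lambda:\|\lambda\|_1\le1,\ \langle\lambda,q\rangle\ge0\text{ for all }q\in K\}$. For compact convex $E$, the dual formula for the distance to a convex set gives
\begin{equation}\label{eq:dual}
\dist(f(\theta),E-C)=\max_{\lambda\in\Lambda}\Big(\langle\lambda,f(\theta)\rangle-\max_{s\in E}\langle\lambda,s\rangle\Big).
\end{equation}
By \eqref{eq:class}, this is convex in $\theta$. It is a penalized DRO objective with signed weights. For $K=[m,M]^n$, the set $\Lambda$ generates the same cone as the integrated ambiguity set $\Lambda_{1/\kappa}(\Delta^{n-1},\Delta^{n-1})$ of \citet{nakakita}.

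\textit{Levelling.} From a solution of the relaxation, the server moves orthogonally to all gradients. The losses then follow a levelling path, and the server stops where they are closest to $T$.

Algorithm \ref{alg} uses gradient estimates $\widehat\nabla f_i$ and the parameters
\[
\eps_0=\frac{\eps}{8\kappa},\qquad D=\sqrt{8U/m},\qquad R=\big\lceil12\kappa\sqrt{U/\eps}\big\rceil,\qquad J=\lceil16\kappa U/\eps\rceil.
\]
If $S$ is convex, its only \textit{piece} is $S$. Otherwise its pieces are the closed cubes of a grid of side $\eps_0$ that meet $S$. There are at most $(2+U/\eps_0)^n$ of them.

\begin{algorithm}[ht]
\caption{\textsc{Relax-and-Level}$(S,T,\eps)$}\label{alg}
\begin{algorithmic}
\For{each piece $E$, in parallel}
\State $\theta^0\gets0$, $z^0\gets0$
\For{$r\gets0$ to $R-1$}
\State $\omega_r\gets2/(r+2)$, $\vartheta^r\gets(1-\omega_r)\theta^r+\omega_rz^r$
\State Each client $i$ sends $f_i(\vartheta^r)$ and $\widehat\nabla f_i(\vartheta^r)$
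\State $\psi_r(z)\gets\dist\big(f(\vartheta^r)+\widehat\nabla f(\vartheta^r)(z-\vartheta^r),\,E-C\big)$
\State $z^{r+1}\gets\argmin_{z\in D\mathbb B}\{\psi_r(z)+\frac{M\omega_r}{2}\nm{z-z^r}^2\}$
\State $\theta^{r+1}\gets(1-\omega_r)\theta^r+\omega_rz^{r+1}$
\EndFor
\State $\theta_E\gets\theta^R$; each client $i$ sends $f_i(\theta_E)$ and $\widehat\nabla f_i(\theta_E)$
\EndFor
\State $\bar\theta\gets$ a point $\theta_E$ with the smallest $\dist(f(\theta_E),E-C)$
\State $v\gets$ a unit vector with $\widehat\nabla f(\bar\theta)v=0$
\Ensure the point among $\bar\theta+\frac{jD}{2J}v$, $j=0,\ldots,J$, whose losses are closest to $T$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:alg}
Suppose that $S$ forces $T$, $0<\eps\le U$ and $d>n$. Suppose that every gradient estimate has Euclidean error at most $\zeta=\eps/(32\kappa DR)$. Then Algorithm \ref{alg} solves $\Fair(S,T,\eps)$ in $R+2$ rounds.
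\end{theorem}

The number of rounds depends on neither $d$ nor $n$. For convex $S$, which covers Theorems \ref{thm:frontier} and \ref{thm:utility}, each client sends at most one gradient per round. With exact losses and unbiased stochastic gradients of bounded variance, Chebyshev's inequality shows that mini-batches of size independent of $d$ meet the error condition with high probability.

\section{Hardness Analysis}\label{sec:hard}

Fix a levelling path $g$, its starting point $c=g(0)$, and a point $s=c+t_0^2q/2$ with $q\in K$ and $t_0\ge0$. We construct losses that attain $s$, while an efficient learner sees only loss vectors near $g$. For a compact convex set $P\subset\R^d$ containing $0$, define
\begin{equation}\label{eq:gadget}
f^P(\theta)=g\big(d_P(\theta)\big)+\tfrac12\big(\nm\theta^2-d_P(\theta)^2\big)\,q.
\end{equation}

\begin{lemma}\label{lem:gadget}
We have $f^P\in\F$ and $f^P(\theta)\in c+\frac12\nm\theta^2K$ for all $\theta$. On $P$, $f^P(\theta)=c+\frac12\nm\theta^2q$. Everywhere,
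\begin{equation}\label{eq:dev}
\nmi{f^P(\theta)-g(\nm\theta)}\le(M-m)\,h_P(\theta).
\end{equation}
\end{lemma}

Thus $f^P$ attains $s$ if $P$ has a point of norm $t_0$, and it stays near $g$ if $P$ is small. The construction does not enlarge $K$, which is why the thresholds are exact.

Call $f\in\F$ \textit{planted at} $\theta^\circ$ if $f(0)=c$, $f\ge c$ and $f(\theta^\circ)=s$. Given $\eta>0$, say that $\theta$ \textit{escapes} if
\[
\nmi{f(\theta)-g(\nm\theta)}>\eta(1+\nm\theta^2).
\]

\begin{theorem}\label{thm:tube}
For every $g$, $s$ and $\eta$ as above, the following hold.
\begin{enumerate}
\item[(i)] Finding an escaping point for every planted $f$ takes $\exp(\Omega(d))$ queries.
\item[(ii)] There is $k$, depending only on $(M-m)t_0/\eta$, for which the following task takes $\exp(\Omega(d))$ bits: given $f^{(1)},\ldots,f^{(k)}$ planted at a common point, find $\theta$ with
\begin{equation}\label{eq:escape}
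\frac1k\sum_{j=1}^k\nmi{f^{(j)}(\theta)-g(\nm\theta)}>\eta(1+\nm\theta^2).
\end{equation}
\item[(iii)] Suppose that $q$ is rational and that $g$ has finitely many quadratic pieces, with rational coefficients and breakpoints. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an escaping point for every planted $f^P$ with $P$ given by rational linear inequalities.
\end{enumerate}
\end{theorem}

\section{Conclusion}

For smooth and strongly convex losses, every efficiently attainable fairness guarantee is attained by a convex relaxation followed by levelling down. This fixes the approximability of the relative unfairness index and shows that $\varphi=1/\kappa$ suffices for the optimal trade-off.

The results are worst-case statements over an unconstrained parameter space, and narrower classes of losses may be easier. The communication bounds need sufficiently many parties and use losses with exponentially long descriptions. We do not classify what two or three parties with unlimited computation can achieve.

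\appendix

\section{Technical Results}

Since $K$ is compact and convex, every levelling path satisfies
\begin{equation}\label{eq:path}
g'(t)\in tK,\qquad g(t)\in g(0)+\tfrac12t^2K.
\end{equation}
In particular, $g(t)\notin[0,U]^n$ for $t>\sqrt{2U/m}=D/2$.

\begin{lemma}\label{lem:basic}
Let $f\in\F$.
\begin{enumerate}
\item[(i)] $\nm{\nabla f_i(\theta)}^2\le2Mf_i(\theta)$ for all $i$ and $\theta$.
\item[(ii)] If $f(0),f(\theta^\circ)\in[0,U]^n$, then $\nm{\theta^\circ}\le D$.
\item[(iii)] For every $\theta$, unit vector $v$ and $c\in\R^n_+$, the curve $g(t)=c+f(\theta+tv)-f(\theta)-t\nabla f(\theta)v$ is a levelling path.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $0\le f_i(\theta-\nabla f_i(\theta)/M)\le f_i(\theta)-\nm{\nabla f_i(\theta)}^2/(2M)$. For (ii), strong convexity gives $0\le f_1(\theta^\circ/2)\le U-m\nm{\theta^\circ}^2/8$. For (iii), $g\ge c$ by \eqref{eq:class}, and $g'(0)=0$. Adding \eqref{eq:class} to the same relation with the two points exchanged gives $(g'(t)-g'(t'))/(t-t')\in K$ for $t\ne t'$. Hence $g'$ is Lipschitz and $g''\in K$ almost everywhere.
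\end{proof}

\begin{lemma}\label{lem:repair}
If $y\in\R^n_+$ and $\dist(y,S-C)\le e$, then $\nmi{y-c}\le2\kappa e$ for some $c\in(S-C)\cap\R^n_+$.
\end{lemma}

\begin{proof}
Choose $c'=s-tq$ with $s\in S$, $q\in K$, $t\ge0$ and $\nmi{y-c'}\le e$. Put $c=c'+\min\{t,e/m\}q\in S-C$. Either $c=s\ge0$, or $c\ge c'+e\mathbf 1\ge y\ge0$. Moreover $\nmi{y-c}\le(1+\kappa)e$.
\end{proof}

\begin{lemma}\label{lem:margin}
If a levelling path $g$ misses a compact set $T$, then $\dist(g(t),T)\ge\eta_0(1+t^2)$ for some $\eta_0>0$ and all $t\ge0$.
\end{lemma}

\begin{proof}
The function $\dist(g(t),T)/(1+t^2)$ is continuous and positive. By \eqref{eq:path}, its lower limit at infinity is at least $m/2$.
\end{proof}

\section{Guarantee of \textsc{Relax-and-Level}}

\subsection{Proof of Theorem \ref{thm:alg}}

\textit{Step i: relaxation.} Take a piece $E$ containing $f(\theta^\circ)$ and put $\Psi(\theta)=\dist(f(\theta),E-C)$. Then $\Psi\ge0$, $\Psi(\theta^\circ)=0$, and $\theta^\circ\in D\mathbb B$ by Lemma \ref{lem:basic}(ii). All iterates lie in $D\mathbb B$. The function $\dist(\cdot,E-C)$ is convex and $1$-Lipschitz, and it does not decrease when an element of $C$ is added. With $e=2D\zeta$, \eqref{eq:class} therefore gives
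\[
\psi_r(z)-e\le\Psi(z)\le\psi_r(z)+e+\tfrac M2\nm{z-\vartheta^r}^2\qquad(z\in D\mathbb B).
\]
We have $\theta^{r+1}-\vartheta^r=\omega_r(z^{r+1}-z^r)$. Using first the convexity of $\psi_r$ and then the strong convexity of the problem defining $z^{r+1}$, we obtain
\begin{align*}
\Psi(\theta^{r+1})
&\le(1-\omega_r)\psi_r(\theta^r)+\omega_r\Big(\psi_r(z^{r+1})+\tfrac{M\omega_r}2\nm{z^{r+1}-z^r}^2\Big)+e\\
&\le(1-\omega_r)\Psi(\theta^r)+\tfrac{M\omega_r^2}2\big(\nm{\theta^\circ-z^r}^2-\nm{\theta^\circ-z^{r+1}}^2\big)+2e.
\end{align*}
Divide by $\omega_r^2$ and sum. Since $\omega_0=1$ and $(1-\omega_r)/\omega_r^2\le1/\omega_{r-1}^2$ for $r\ge1$,
\[
\Psi(\theta^R)\le\frac{2MD^2}{(R+1)^2}+2eR\le\frac{16\kappa U}{R^2}+4DR\zeta\le2\eps_0.
\]
Every point of every piece is within $\eps_0$ of $S$. The selected point thus satisfies
\begin{equation}\label{eq:stage1}
\dist(f(\bar\theta),S-C)\le3\eps_0.
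\end{equation}

\textit{Step ii: levelling.} Lemma \ref{lem:repair} gives $c\in(S-C)\cap\R^n_+$ with $\nmi{f(\bar\theta)-c}\le3\eps/4$. Let $g$ be the path of Lemma \ref{lem:basic}(iii) for $\bar\theta$, $v$ and $c$. By forcing, $g(t_1)\in T$ for some $t_1$, and $t_1\le D/2$. Let $t$ be the grid time nearest to $t_1$. By \eqref{eq:path},
\[
\nmi{g(t)-g(t_1)}\le M(D/2)^2/J\le\eps/8.
\]
Also $t\nmi{\nabla f(\bar\theta)v}\le D\zeta/2\le\eps/64$. Therefore
\begin{equation}\label{eq:stage2}
\dist(f(\bar\theta+tv),T)\le\tfrac34\eps+\tfrac18\eps+\tfrac1{64}\eps=\tfrac{57}{64}\eps.
\end{equation}
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}

We may assume $\eps\le U$. Theorem \ref{thm:alg} gives the query bound. For the other two claims we give a finite-precision version that uses only values of $f$. We use the following fact: a convex function on $\R^d$, given by an approximate evaluation oracle, can be minimized over a ball to any additive accuracy in oracle-polynomial time \citep[Theorem 4.3.13]{gls}.

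By Lemma \ref{lem:basic}(i) and \eqref{eq:class}, $f$ is bounded on any fixed ball by a constant independent of $d$. The convex set $\Lambda$ has nonempty interior, so its rational points are dense in it. Choose a finite rational set $S'$ within Hausdorff distance $\eps_0/4$ of $S$. By \eqref{eq:dual}, there is a finite rational set $\Lambda'\subset\Lambda$, independent of $d$ and $f$, such that each convex function
\[
\Psi_s(\theta)=\max_{\lambda\in\Lambda'}\langle\lambda,f(\theta)-s\rangle,\qquad s\in S',
\]
is within $\eps_0/4$ of $\dist(f(\theta),s-C)$ on $(D+3)\mathbb B$. Minimize each $\Psi_s$ over $(\lceil D\rceil+1)\mathbb B$ to accuracy $\eps_0/4$, and keep the best result up to the same accuracy. This gives a rational point $\bar\theta$ satisfying \eqref{eq:stage1}.

Now $\nmi{f(\bar\theta)}\le2U$, so the squared entries of $\nabla f(\bar\theta)$ sum to at most $4nMU$. For large $d$, some coordinate vector $v$ therefore has $\nmi{\nabla f(\bar\theta)v}\le\zeta$. Step ii applies to this $v$, with any sufficiently fine rational grid in $[0,D/2]$. Try all $d$ coordinate vectors and all grid times. The slack in \eqref{eq:stage2} allows us to compare the candidates using approximate values of $f$ and a fixed finite rational approximation of $T$.

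This algorithm is deterministic and runs in polynomial time. In the communication model every silo runs it, and each evaluation is answered by every silo writing its own value with $\mathrm{poly}(d)$ bits. \qed

\section{Proofs for Section \ref{sec:hard}}

\subsection{Proof of Lemma \ref{lem:gadget}}

Let $\Pi$ be the projection onto $P$. The function $d_P$ is convex, and $d_P^2/2$ has the $1$-Lipschitz gradient $\theta-\Pi\theta$. Outside $P$,
\[
\nabla f^P(\theta)=q\theta^\top+\Big(\frac{g'(d_P(\theta))}{d_P(\theta)}-q\Big)(\theta-\Pi\theta)^\top.
\]
On $P$ the Jacobian is $q\theta^\top$, because $f^P(\theta)-c-\frac12\nm\theta^2q=\mathcal O(d_P(\theta)^2)$. The factor in large parentheses is bounded by \eqref{eq:path}, so $f^P$ is continuously differentiable.

Fix a point $\theta$ and a unit vector $v$. Put $\phi(\tau)=f^P(\theta+\tau v)$ and $\varrho(\tau)=d_P(\theta+\tau v)$. On the open set $\{\varrho>0\}$, both $\varrho'$ and $\phi'$ are locally Lipschitz. Put $a=(\varrho')^2$ and $b=\varrho\varrho''$. Almost everywhere on this set,
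\[
a\ge0,\qquad b\ge0,\qquad a+b=(\varrho^2/2)''\le1,
\]
and
\begin{equation}\label{eq:convexcomb}
\phi''=(1-a-b)\,q+a\,g''(\varrho)+b\,\frac{g'(\varrho)}{\varrho}\in K.
\end{equation}
To justify the chain rule, note that $\varrho$ is a local diffeomorphism where $\varrho'\ne0$, so $g''(\varrho)$ exists and lies in $K$ at almost all such points. Where $\varrho'=0$, the derivative of $g'\circ\varrho$ vanishes because $g'$ is Lipschitz, and the middle term is read as zero.

The set $\{\varrho=0\}$ is empty or a closed interval, and $\phi''=q$ in its interior. Hence $\phi'$ is continuous and is Lipschitz on each of at most three intervals covering the line. It is therefore Lipschitz, with $\phi''\in K$ almost everywhere. It follows that
\[
\phi(\tau)-\phi(0)-\tau\phi'(0)=\int_0^\tau(\tau-t)\phi''(t)\,dt\in\tfrac12\tau^2K,
\]
which is \eqref{eq:class}. Since $f^P(0)=c$ and $\nabla f^P(0)=0$, we get $f^P(\theta)\in c+\frac12\nm\theta^2K\subset\R^n_+$. The formula on $P$ is immediate from \eqref{eq:gadget}.

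Finally, $d_P(\theta)\le\nm\theta$ and $\nmi{tq-g'(t)}\le(M-m)t$. The bound \eqref{eq:dev} follows from
\[
f^P(\theta)-g(\nm\theta)=\int_{d_P(\theta)}^{\nm\theta}\big(tq-g'(t)\big)\,dt
\]
and $\frac12(\nm\theta^2-d_P(\theta)^2)=\max_{p\in P}(\langle p,\theta\rangle-\frac12\nm p^2)\le h_P(\theta)$. \qed

\subsection{Proof of Theorem \ref{thm:tube}}

If $t_0=0$, then $f^{\{0\}}$ is planted and has no escaping point, so no algorithm exists. Assume $t_0>0$ and put $\delta=\eta/(M-m)$. By \eqref{eq:dev},
\begin{equation}\label{eq:small}
h_P(\theta)\le\delta\nm\theta\quad\Longrightarrow\quad\nmi{f^P(\theta)-g(\nm\theta)}\le\tfrac\eta2(1+\nm\theta^2).
\end{equation}
We use the cap bound $\Pr(\langle v,x\rangle\ge a)\le e^{-da^2/2}$, valid for a uniform unit vector $v$, a fixed unit vector $x$ and $a\ge0$ \citep[Lemma 2.2]{ball}.

\textit{(i) Queries.} For a unit vector $v$, let $P_v=\conv(\delta\mathbb B\cup\{t_0v\})$. Then $f^{P_v}$ is planted at $t_0v$. We claim that $d_{P_v}=d_{\delta\mathbb B}$ on the open set
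\[
O_v=\{\theta:\nm\theta<\delta\}\cup\{\theta:t_0\langle v,\theta\rangle<\delta\nm\theta\}.
\]
Both distances vanish on $\delta\mathbb B$. At any other point of $O_v$ we have $h_{P_v}(\theta/\nm\theta)=\delta$. Hence $d_{P_v}(\theta)\ge\nm\theta-\delta=d_{\delta\mathbb B}(\theta)\ge d_{P_v}(\theta)$, which proves the claim.

Take an algorithm that makes at most $Q$ queries. Fix its random coins and run it on $f^{\delta\mathbb B}$ for at most $Q$ queries. Its queries and output form at most $Q+1$ points, which do not depend on $v$. For uniform $v$, they all lie in $O_v$ except with probability $(Q+1)\exp(-d\delta^2/(2t_0^2))$. When they do, the run on $f^{P_v}$ is identical, and its output does not escape by \eqref{eq:small}. Averaging over the coins gives $Q+1\ge\frac23\exp(d\delta^2/(2t_0^2))$.

\textit{(ii) Communication.} In unique set disjointness, $k$ parties hold sets $X_1,\ldots,X_k\subset\{1,\ldots,N\}$. The sets are either pairwise disjoint, or have one common element and are otherwise disjoint. Deciding which case holds, with bounded error, takes $\Omega(N/k^2)$ bits on a common board \citep{bjks}.

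Put $k=\max\{2,\lceil2t_0^2/\delta^2\rceil\}$ and $N=\lfloor e^{d/(4k^2)}\rfloor$. By the cap bound and a union bound, there are unit vectors $v_1,\ldots,v_N$ with $\langle v_a,v_b\rangle\le1/k$ for $a\ne b$. Party $j$ forms
\[
P_j=\conv(\{0\}\cup\{t_0v_a:a\in X_j\}),\qquad f^{(j)}=f^{P_j}.
\]
If $a$ is a common element, all these maps are planted at $t_0v_a$.

Suppose that the sets are disjoint, and fix $\theta$. For each $j$ with $h_{P_j}(\theta)>0$, choose $a_j\in X_j$ attaining the maximum. These indices are distinct, so $\nm{\sum_jv_{a_j}}^2\le2k$. Therefore
\[
\frac1k\sum_{j=1}^kh_{P_j}(\theta)=\frac{t_0}k\Big\langle\sum_jv_{a_j},\theta\Big\rangle\le t_0\sqrt{2/k}\,\nm\theta\le\delta\nm\theta.
\]
By \eqref{eq:dev}, the left side of \eqref{eq:escape} is at most $\frac\eta2(1+\nm\theta^2)$ for every $\theta$.

Given a protocol for the task, the parties run it within its bit budget. They answer ``disjoint'' if it gives no output. Otherwise, for the output $\theta$, party $j$ announces
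\[
\nmi{f^{(j)}(\theta)-g(\nm\theta)}/(1+\nm\theta^2)\in[0,(M-m)/2]
\]
to accuracy $\eta/8$, at a cost independent of $d$. They answer ``intersecting'' exactly when the average exceeds $3\eta/4$. This is always correct on disjoint inputs, and correct with probability at least $2/3$ on intersecting inputs. The protocol thus uses $\Omega(N/k^2)-\mathcal O(1)=\exp(\Omega(d))$ bits.

\textit{(iii) Time.} A Label Cover instance consists of a bipartite graph with edge set $\mathcal E$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint. For every $\sigma>0$ and a suitable $\Sigma$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\sigma$ of the edges \citep{almss,raz}. Take $\sigma=\min\{1/2,\delta^2/(4t_0^2)\}$.

Let $P_0\subset\R^{\mathcal E\times\Sigma}$ consist of the families $(x_e)$ of nonnegative vectors satisfying three conditions:
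\begin{itemize}
\item all $x_e$ have the same total mass, which is at most $1$;
\item $x_e=x_{e'}$ if $e$ and $e'$ share their left endpoint;
\item the image measures $\pi_ex_e$ and $\pi_{e'}x_{e'}$ agree if $e$ and $e'$ share their right endpoint.
\end{itemize}
This polytope contains $0$ and has a description of polynomial size. A satisfying labeling gives a point with $\nm x^2=|\mathcal E|$.

Conversely, take $x\in P_0$ of mass $1$. Label the vertices independently, using $x_e$ on the left and $\pi_ex_e$ on the right. Edge $e$ is satisfied with probability $\nm{\pi_ex_e}^2\ge\nm{x_e}^2$. In the second case of Label Cover, it follows that $\nm x^2\le\sigma|\mathcal E|$. By scaling, this holds on all of $P_0$.

Let $P=\nu P_0$, with $\nu$ rational and $t_0\le\nu\sqrt{|\mathcal E|}\le2t_0$. In the first case $P$ contains a point of norm $t_0$, so $f^P$ is planted. In the second case $P\subset\delta\mathbb B$, so \eqref{eq:small} applies to every $\theta$. Computing $d_P$ is a convex quadratic program, so $f^P$ can be evaluated to any precision in polynomial time. We can therefore decide Label Cover by running the supposed algorithm within its time bound and evaluating the deviation of its output. \qed

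\subsection{Proof of Theorem \ref{thm:main}(ii)}

Since $S$ does not force $T$, some levelling path $g$ misses $T$ and starts at $c=s-t_0^2q/2\ge0$, with $s\in S$ and $q\in K$. As $c\le s$, every planted map is a valid instance. Take $\eta_0$ from Lemma \ref{lem:margin}, and put $\eta=\eta_0/2$ and $\eps=\eta_0/4$. A point that does not escape has $\dist(f(\theta),T)\ge\eta_0/2>\eps$. Every solution therefore escapes, and Theorem \ref{thm:tube}(i) gives the query bound.

The average of maps planted at a common point is planted. A point that escapes for the average satisfies \eqref{eq:escape}, by the triangle inequality. Theorem \ref{thm:tube}(ii) thus gives the communication bound.

For NP-hardness we first make $g$ rational. Write $c=s-\tau q$. If $\tau>0$, decrease it slightly to a rational number, which makes all coordinates of $c$ positive. In either case, we can then replace $s$ and $q$ by nearby rational points of $S$ and $K$ while keeping $c\ge0$. Approximate $g''$ in $L^1([0,\lceil D\rceil])$ by a rational step function with values in $K$, and extend it by a rational constant in $K$. The new path is uniformly close to the old one on $[0,D/2]$, and it lies outside $[0,U]^n$ afterwards. For sufficiently good approximations it still misses $T$. We choose $\eta$ and $\eps$ for this path as above and apply Theorem \ref{thm:tube}(iii). \qed

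\section{Proofs for Section \ref{sec:index}}

Adding $tq$ with $t\ge0$ and $q\in[m,M]^n$ increases each of $F_A$ and $F_B$ by an amount in $[tm,tM]$. Hence, along $C$, the functions $F_A$ and $H_{1/\kappa}$ are non-decreasing and $H_\kappa$ is non-increasing. Also $H_\kappa\le H_{1/\kappa}$ on $\R^n_+$. For a levelling path starting at $c\in(s-C)\cap\R^n_+$, we conclude that
\begin{equation}\label{eq:chain}
F_A(g(t))-\kappa F_B(g(t))\le H_\kappa(c)\le H_{1/\kappa}(c)\le H_{1/\kappa}(s).
\end{equation}

Let $w(x,z)$ be the vector whose first $\lceil\alpha n\rceil$ coordinates equal $x$ and whose other coordinates equal $z$. For $x\ge z$, it has $F_A=x$ and $F_B=z$. For $\Gamma>0$, the levelling path
\begin{equation}\label{eq:bad}
g_\Gamma(t)=w\big(\Gamma+\tfrac12Mt^2,\ \tfrac12mt^2\big)\qquad\text{satisfies}\qquad F_B=(F_A-\Gamma)/\kappa.
\end{equation}
The sets $S$ below are compact and convex. Each has nonempty interior or equals the segment from $0$ to $\mathbf 1$, so its rational points are dense in it.

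\subsection{Proof of Theorem \ref{thm:frontier}}

Let $S=\{y\ge0:F_A\le1,\ F_A\le\rho F_B\}$ and $\Gamma=1-1/(\kappa\rho)$. Then $H_{1/\kappa}\le\Gamma$ on $S$. A path starting in $(S-C)\cap\R^n_+$ begins with $F_A\le1\le u$, so it reaches $F_A=u$. At that time $F_B\ge(u-\Gamma)/\kappa=u/\rho^\star$ by \eqref{eq:chain}. Thus $S$ forces $\{y\ge0:F_A=u,\ F_B\ge u/\rho^\star\}$. The index is continuous near this compact set, and Theorem \ref{thm:main}(i) gives the first claim.

For the second claim, observe that
\[
g_\Gamma(0)+\frac1{\rho M}\,w(m,M)=w(1,1/\rho)\in S.
\]
By \eqref{eq:bad}, every point of $g_\Gamma$ with $F_A\le u$ has $\mathfrak R=\kappa F_A/(F_A-\Gamma)\ge\rho^\star$. So $g_\Gamma$ misses $T=\{y\ge0:F_A\le u,\ F_A\le\rho'F_B\}$, and Theorem \ref{thm:main}(ii) applies. \qed

\subsection{Proof of Theorem \ref{thm:utility}}

Let $S=\{y\ge0:F_A^2\le F_B\}$. Since $F_B\le F_A$, we have $F_A\le1$ on $S$. The function $\chi(x)=x-x^2/\kappa$ attains its maximum over $[0,1]$ at $x^\star=\min\{1,\kappa/2\}$. Put $\Gamma=\chi(x^\star)$. Then $4\kappa\Gamma=(\gamma^\star)^2$ and $1/2\le x^\star\le2\Gamma$.

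Consider a path starting at $c\in(s-C)\cap\R^n_+$ with $s\in S$. We have $H_{1/\kappa}(c)\le H_{1/\kappa}(s)\le\chi(F_A(s))\le\Gamma$.
\begin{itemize}
\item If $F_A(c)\le2\Gamma$, the path reaches $F_A=2\Gamma$. There $F_B\ge\Gamma/\kappa$ by \eqref{eq:chain}, so $\mathfrak N^2\le4\kappa\Gamma$.
\item Otherwise $x^\star<F_A(c)\le F_A(s)\le1$. Since $\chi$ decreases on $[x^\star,1]$, we get $H_{1/\kappa}(c)\le\chi(F_A(c))$. This says that $\mathfrak N(c)\le1$.
\end{itemize}
Hence $S$ forces the compact set $\{y\ge0:F_A\ge1/2,\ F_A^2\le(\gamma^\star)^2F_B\}$, near which $\mathfrak N$ is continuous. This proves the easy case.

For the hard case, $g_\Gamma(0)+(x^\star)^2w(m,M)/M=w(x^\star,(x^\star)^2)\in S$. Along $g_\Gamma$ we have $\mathfrak N^2=\kappa F_A^2/(F_A-\Gamma)\ge4\kappa\Gamma$. So $g_\Gamma$ misses $T=\{y\ge0:F_A^2\le\gamma^2F_B\}$ when $\gamma<\gamma^\star$. \qed

\subsection{Proof of Theorem \ref{thm:resist}}

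By \eqref{eq:class}, $\dist(2f(tv)/t^2,K)\to0$, which gives the first claim.

For the second, choose a rational $r\in K$ with $\mathfrak I(r)>\gamma$, and scale it up so that $\max_ir_i=M$. Apply Theorem \ref{thm:tube} with
\[
g(t)=(1+t^2/2)r,\qquad q=(M+m)\mathbf 1-r\in K,\qquad t_0=\sqrt2.
\]
A planted map attains $s=(M+m)\mathbf 1$ and has $\min_\theta\max_if_i(\theta)=M$, so it satisfies the promise. If $\theta$ does not escape, then $f(\theta)/(1+\nm\theta^2/2)$ is within $2\eta$ of $r$. For small $\eta$, this implies $\mathfrak I(f(\theta))>\gamma$. Every solution therefore escapes. \qed

\subsection{Proof of Corollary \ref{cor:pareto}}

If $W$ is non-decreasing along $C$, every sublevel set $S$ contains $(S-C)\cap\R^n_+$ and so forces itself. Otherwise there are $c\in\R^n_+$ and $s\in c+C$ with $W(s)<W(c)$. The path $c+\frac12mt^2\mathbf 1$ then misses the sublevel set $\{W\le W(s)\}$. The displayed inequality is a restatement of $\min_{q\in K}\langle\nabla W,q\rangle\ge0$. \qed

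\subsection{Proof of Proposition \ref{prop:restricted}}

We keep $S$, $T$ and $\Gamma$ from the hardness proof of Theorem \ref{thm:frontier} or \ref{thm:utility}. In both proofs $q=w(m,M)$ and $s=g_\Gamma(0)+t_0^2q/2$, with $t_0>0$ independent of $n$.

\textit{(i) One loss per client.} Membership in $T$ means that $(F_A,F_B)$ lies in a compact planar set independent of $n$. The planar path $(\Gamma+Mt^2/2,\,mt^2/2)$ misses this set. Lemma \ref{lem:margin} gives a margin $\eta_0$ independent of $n$. Put $\mu=\min\{\alpha,\beta\}$ and $\eta=\mu\eta_0/3$, and take $k$ from Theorem \ref{thm:tube}(ii). This $k$ is also independent of $n$.

For $n\ge k$, divide the clients into $k$ classes of size at most $2n/k$. Given maps $f^{(1)},\ldots,f^{(k)}$ planted at a common point, let silo $j$ simulate class $j$, giving client $i$ the loss $f_i=f_i^{(j)}$. Since $K$ is a box, $f$ belongs to $\F$ and is planted. Both $F_A$ and $F_B$ are $1/(\mu n)$-Lipschitz in $\|\cdot\|_1$. Any solution $\theta$ therefore satisfies
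\[
\eta_0(1+\nm\theta^2)\le\frac{\|f(\theta)-g_\Gamma(\nm\theta)\|_1}{\mu n}\le\frac2{\mu k}\sum_{j=1}^k\nmi{f^{(j)}(\theta)-g_\Gamma(\nm\theta)}.
\]
This implies \eqref{eq:escape}, and the lower bound follows.

\textit{(ii) Linear predictors.} By Lemma \ref{lem:margin}, we can fix a rational $\Gamma'\in(0,\Gamma)$ such that $g_{\Gamma'}$ stays at positive distance from $T$. Put $t_1=\sqrt{2(U+1)/m}$. We will choose a small $a\in(0,t_0)$ and then a small $\sigma$. Let $(G,p)$ be an instance of small-set expansion for this $\sigma$. We may assume $p\ge2$.

Let $\ell$ be the even, continuously differentiable, piecewise quadratic function with $\ell(0)=0$ such that $\ell''(z)=1$ for $a/\sqrt p<|z|<t_0/\sqrt p$ and $\ell''=0$ on the other pieces. Define
\[
L(\theta)=\sum_{j=1}^d\ell\big((G\theta)_j\big),\qquad f(\theta)=g_{\Gamma'}(\nm\theta)+(M-m)L(\theta)\,w(-1,1).
\]
The matrix $G$ is symmetric and doubly stochastic. So $L$ is convex and $1$-smooth, with $0\le L(\theta)\le\nm\theta^2/2$, and hence $f\in\F$. The losses have the required form, with the rows of $G$ as the data $x_j$. The first $\lceil\alpha n\rceil$ clients have $Q_i=MI-(M-m)G^2$ and $\ell_i(z)=(M-m)(z^2/2-\ell(z))$. The others have $Q_i=mI$ and $\ell_i=(M-m)\ell$.

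In the yes case, put $\theta^\circ=t_0\mathbf 1_X/\sqrt p$. Then $\nm{G\theta^\circ-\theta^\circ}^2\le2\sigma t_0^2$ and $\sum_j\ell(\theta^\circ_j)=(t_0-a)^2/2$. Convexity and $|\ell'(z)|\le|z|$ give
\[
0\le\tfrac12t_0^2-L(\theta^\circ)\le at_0+t_0^2\sqrt{2\sigma}.
\]
So $f(\theta^\circ)$ is arbitrarily close to $s-w(\Gamma-\Gamma',0)$ when $a$ and $\sigma$ are small. Write $f(\tau\theta^\circ)=w(x(\tau),z(\tau))$ for $\tau\in[0,1]$. Then $x$ is non-decreasing and $x(1)<1$. Consider $x-\rho z$ for Theorem \ref{thm:frontier}, and $x^2-z$ for Theorem \ref{thm:utility}. This function is positive at $\tau=0$ and negative at $\tau=1$. At a zero we have $z\le x\le1$ and $f(\tau\theta^\circ)\in S$. Thus $f$ satisfies the promise.

In the no case, let $\nm\theta\le t_1$ and put
\[
X=\{j:|(G\theta)_j|>a/\sqrt p\},\qquad Y=\{j:|\theta_j|>a^3/\sqrt p\}.
\]
Then $|X|\le pt_1^2/a^2$ and $|Y|\le pt_1^2/a^6$. Cover $X\cup Y$ by $b=\lceil3t_1^2(a^{-2}+a^{-6})\rceil$ blocks of size at most $\lfloor p/2\rfloor$. Any two blocks lie in a set of size $p$, so $\mathbf 1_Y^\top G\mathbf 1_X\le b^2\sigma p$. Only indices in $X$ contribute to $L(\theta)$, and $\ell(z)\le t_0|z|/\sqrt p$. Splitting the sum according to $Y$, and using $0\le G\mathbf 1_X\le\mathbf 1$ with the Cauchy--Schwarz inequality, we get
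\[
L(\theta)\le\frac{t_0}{\sqrt p}\sum_j(G\mathbf 1_X)_j|\theta_j|
\le\frac{t_0}{\sqrt p}\Big(\frac{a^3|X|}{\sqrt p}+t_1\sqrt{\mathbf 1_Y^\top G\mathbf 1_X}\Big)
\le t_0t_1^2a+t_0t_1b\sqrt\sigma.
\]
This is arbitrarily small if we choose $a$ first and $\sigma$ second. So $f(\theta)$ stays a fixed positive distance from $T$ for $\nm\theta\le t_1$. For $\nm\theta>t_1$, all losses exceed $U+1$. Running a polynomial-time algorithm for the task and evaluating its output would therefore distinguish the two cases. \qed

\end{document}
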